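# Porosity and dimension in best approximation problems for continuous mappings

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Let $X$ be a complete metric space and $C$ a closed convex subset of a Banach space $E$, each with more than one point. For a bounded continuous mapping

$$f\colon X\to C \tag{0.1}$$

and a point $p\in E$, the problem $[f,p]$ asks for a minimum point of

$$x\mapsto \|f(x)-p\|. \tag{0.2}$$

De Blasi and Myjak ([3], Theorems 2.1 and 3.1) proved that $[f,p]$ is well posed for all $f$ outside a set of first category, provided that $C$ is a bounded convex body and $p\notin\operatorname{int}C$. The example $f(x)=\sin x$, $p=0$ led them to exclude interior points. We determine exactly when that restriction is needed, replace first category by porosity, and treat sets $C$ which are not bodies.

For a convex body $C$, bounded or not, the answer is the following. The ill posed problems form a $\sigma$-porous set unless

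$$p\in\operatorname{int}C,\qquad \dim E<\infty,\qquad \dim X\ge\dim E, \tag{0.3}$$

where $\dim X$ is the covering dimension. If (0.3) holds, they contain a ball. Thus in an infinite-dimensional space no condition on $p$ is required. An analogous alternative holds for every closed convex set onto which the projection of $p$ is well posed, hence for all $C$ and $p$ in a uniformly convex space (Theorem 2.1). In this generality the small set is $\sigma$-upper porous, and an example shows that it need not be $\sigma$-porous.

For an arbitrary norm, the nearest points to $p$ in $C$ may be many, or may not exist. When $C$ has relative interior points, for instance when it is a closed subspace, we find two obstructions to generic well posedness. One involves $\dim X$, the other the dimensions of discrete sequences of closed subsets of $X$. If neither is present, the ill posed problems are $\sigma$-porous, provided that $X$ is separable or finite-dimensional, or that $E$ is separable or reflexive (Theorem 3.1). For general compact convex $C$, on the other hand, the covering dimension does not decide the question, even for compact $X$. Every condition of the form "the finite polyhedron $L$ is an absolute extensor for $X$" occurs as the exact criterion for some $E$, $C$ and $p$ (Theorem 4.1).

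The generic results of [3] for real functionals were carried much further by Čoban, Kenderov and Revalski [2] and by Ioffe and Zaslavski [11]; see [15] for problems with a parameter. Porosity was established by De Blasi, Myjak and Papini [4] for nearest points to a fixed set, by Deville and Revalski [5] for perturbed functionals, and by Reich and Zaslavski [13], [14] for nearest points to a variable set. The standard argument for such results lowers the cost near an almost optimal point, and our Lemma 1.1 adapts it. It gives nothing when the infimum of (0.2) already equals $\operatorname{dist}(p,C)$, and this is the case that we have to analyse. For $C=E=\mathbf R^n$ its topological content is the classical theory of stable values ([10], Chapter VI). In general the question is a uniform and quantitative relative of the theory of $Z_n$-sets (see [1]).

Section 1 contains the preliminaries. Convex bodies and well posed projections are treated in Section 2, and sets with relative interior in Section 3. Section 4 shows the limits of these results.

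**1. Notations and lemmas.** Throughout, $E$ is a real Banach space, $X$, $C$, $p$ are as above, and all mappings are continuous. Our results depend only on the topology of $X$, so they cover both closed and open subsets of a complete metric space. We write:

- $S(y,r)$ for an open ball, and $B_E$ for the closed unit ball of $E$;
- $\operatorname{ri}C$ for the interior of $C$ in its closed affine hull;
- $\dim$ for covering dimension, which for a convex set is the dimension of its affine hull;
- $\mathscr M$ for the complete space of bounded mappings $X\to C$, with $d(f,g)=\sup_X\|f(x)-g(x)\|$.

A *body* is a closed convex set with non-empty interior. Put

$$m=\operatorname{dist}(p,C),\qquad P_\delta=\{y\in C\mid \|y-p\|\le m+\delta\}\quad(\delta\ge0),$$

$$\lambda_f=\inf_X\|f(x)-p\|,\qquad \Omega_f(\sigma)=\{x\in X\mid\|f(x)-p\|\le\lambda_f+\sigma\}\quad(\sigma>0).$$

DEFINITION 1.1. The problem $[f,p]$ is *well posed* if all sequences with $\|f(x_n)-p\|\to\lambda_f$ converge to one and the same point.

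This is equivalent to $\inf_{\sigma>0}\operatorname{diam}\Omega_f(\sigma)=0$ ([3], Lemma 1.1). We set

$$\mathscr N=\{f\in\mathscr M\mid [f,p]\text{ is not well posed}\},\qquad \mathscr Z=\{f\in\mathscr M\mid\lambda_f=m\}.$$

DEFINITION 1.2. A set $\mathscr A\subset\mathscr M$ is *porous* if there is $\alpha>0$ such that, for all sufficiently small $r>0$, the following holds: for every $f\in\mathscr A$ there is $g\in\mathscr M$ with $d(f,g)\le r$ and $S(g,\alpha r)\cap\mathscr A=\emptyset$. It is *upper porous* if this holds for some $\alpha>0$ and a sequence of values of $r$ tending to $0$. Countable unions of such sets are called *$\sigma$-porous* and *$\sigma$-upper porous*. They are of first category.

We use three known facts about a metric space $A$.

(F1) A mapping from a closed subset of $A$ into a convex subset of a Banach space extends over $A$ with values in the same convex set. Also, the unit sphere of an infinite-dimensional Banach space is a retract of the unit ball [7].

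(F2) For $n\ge1$, we have $\dim A\le n-1$ if and only if every mapping from a closed subset of $A$ to the sphere $S^{n-1}$ extends over $A$. Dimension is monotone and satisfies the sum theorem for countably many closed sets. If each point has a neighbourhood of dimension at most $n$, then $\dim A\le n$. If $\dim A\le n$, every open cover has a locally finite open refinement covering each point at most $n+1$ times. See [8], Chapters 3 and 4.

(F3) Let $\Gamma(x)$, $x\in A$, be convex sets in a Banach space. Suppose that each point has a neighbourhood $U$ with $\bigcap_{x\in U}\Gamma(x)\ne\emptyset$. Then a partition of unity gives a continuous selection of $\Gamma$.

LEMMA 1.1. *The set $\mathscr N\setminus\mathscr Z$ is $\sigma$-porous.*

Proof. It is the union of the sets $\mathscr A_k$, $k\ge1$, consisting of all $f$ with $m+2/k\le\lambda_f\le k$ and $\operatorname{diam}\Omega_f(\sigma)>2/k$ for all $\sigma>0$. Fix $k$ and $z\in C$ with $\|z-p\|\le m+1/k$.

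Let $f\in\mathscr A_k$ and $0<t\le1$. Choose $x_0$ with $\|f(x_0)-p\|<\lambda_f+t/(2k)$. Choose an open ball $U$ about $x_0$, of radius at most $1/k$, on which $\|f-p\|\le k+1$. Let $\theta\colon X\to[0,1]$ equal $1$ at $x_0$ and vanish off $U$. Then $g=f+t\theta\,(z-f)$ belongs to $\mathscr M$, $d(f,g)\le3kt$, and

$$\|g(x_0)-p\|\le(1-t)\Big(\lambda_f+\frac t{2k}\Big)+t\Big(\lambda_f-\frac1k\Big)\le\lambda_f-\frac t{2k}.$$

If $d(h,g)<t/(6k)$, then $\lambda_h<\lambda_f-t/(3k)$, whereas $\|h-p\|>\lambda_f-t/(6k)$ off $U$. Hence $\Omega_h(t/(6k))\subset U$ and $h\notin\mathscr A_k$. So $\mathscr A_k$ is porous. ∎

Let $X^{(n)}$ be the closed set of those points of $X$ all of whose neighbourhoods have dimension at least $n$. By (F2),

$$\dim\,(X\setminus X^{(n)})<n. \tag{1.1}$$

The mappings in part (i) of the next lemma are the universal mappings of Holsztyński [9].

LEMMA 1.2. *Let $n\ge0$ be an integer.*

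(i) *Let $A$ be a metric space with $\dim A\ge n$, and $K$ a closed ball in an $n$-dimensional normed space. There is $e\colon A\to K$ such that every mapping $h\colon A\to K$ agrees with $e$ at some point.*

(ii) *If $\dim X\ge n$, then $X$ contains two disjoint closed sets of dimension at least $n$.*

Proof. Both parts are clear for $n=0$. Let $n\ge1$.

(i) By (F2), some mapping from a closed subset of $A$ to $\partial K$ has no extension $A\to\partial K$. Extend it to $e\colon A\to K$. If $h$ differed from $e$ everywhere, the last point of $K$ on the ray from $h(x)$ through $e(x)$ would define such an extension.

(ii) If $X^{(n)}$ had at most one point, (1.1) and the sum theorem would give $\dim X<n$. Take disjoint closed neighbourhoods of two points of $X^{(n)}$. ∎

**2. Well posed best approximation problems for an arbitrary point.** In this section we assume that

$$C\text{ is a body},\qquad\text{or}\qquad \lim_{\delta\to0}\operatorname{diam}P_\delta=0. \tag{2.1}$$

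The second condition holds whenever $p\in C$. If $E$ is uniformly convex, it holds for all $C$ and $p$.

The following lemma deals with points which lie outside $\operatorname{ri}C$ but need not be support points of $C$. The weighted supremum in its proof is a device from real interpolation.

LEMMA 2.1. *Let $0\in C\setminus\operatorname{ri}C$. For every $\rho>0$ there is $u\in C$ with $0<\|u\|\le\rho$ and $\operatorname{dist}(-2u,C)\ge\|u\|/16$.*

Proof. Suppose that this fails for some $\rho$. For each $u\in C$ with $0<\|u\|\le\rho$, choose $u'\in C$ with $\|2u+u'\|\le\|u\|/16$, and put $v=(2u+u')/3\in C$. Then

$$-2u=u'-3v,\qquad \|u'\|\le\tfrac{33}{16}\|u\|,\qquad\|v\|\le\tfrac1{48}\|u\|. \tag{2.2}$$

Fix $\eta>0$ and let $\mu$ be the Minkowski functional of $C+\eta B_E$. It is sublinear, $\mu\le\|\cdot\|/\eta$, and $\mu\le1$ on $C$. Thus

$$\beta=\sup\big\{\mu(\pm u)/\sqrt{\|u\|}\ \big|\ u\in C,\ 0<\|u\|\le\rho\big\}$$

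is finite. Put $\beta'=\max\{\beta,2/\sqrt\rho\}$. Then $\mu(y)\le\beta'\sqrt{\|y\|}$ for all $y\in C$, and (2.2) gives

$$2\mu(-u)\le\mu(u')+3\mu(-v)\le\Big(\frac{\sqrt{33}}4+\frac3{\sqrt{48}}\Big)\beta'\sqrt{\|u\|}\le1.9\,\beta'\sqrt{\|u\|}.$$

The same bound holds for $2\mu(u)$. If $\|u\|\le\rho/3$, it follows from $2u=-u'+3v$ and $\|u'\|\le\rho$. If $\|u\|>\rho/3$, it follows from $\mu(u)\le1$. Therefore $\beta\le0.95\,\beta'$, which forces $\beta<2/\sqrt\rho$.

Consequently $\mu(-2u)<1$ whenever $u\in C$ and $\|u\|\le\rho/16$. Since $\eta$ is arbitrary, $-2u\in C$ for these $u$. It follows that the convex cone $V=\bigcup_{t>0}tC$ is a linear space, and that $4u\in C$ whenever $u\in C$ and $\|u\|\le\rho/32$.

If $y\in V$ and $\|y\|\le\rho/8$, then $4^{-j}y\in C$ for large $j$, and repeated multiplication by $4$ gives $y\in C$. So $C$ contains a ball of $\overline V$ about $0$, contrary to $0\notin\operatorname{ri}C$. ∎

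DEFINITION 2.1. The triple $(X,C,p)$ is *exceptional* if

$$\dim C<\infty,\qquad P_0\cap\operatorname{ri}C\ne\emptyset,\qquad\dim X\ge\dim C.$$

For a body this is condition (0.3).

THEOREM 2.1. *Assume* (2.1).

(a) *If $(X,C,p)$ is not exceptional, then $\mathscr N$ is $\sigma$-upper porous. If in addition $\operatorname{ri}C\neq\emptyset$ or $\dim X<\infty$, then $\mathscr N$ is $\sigma$-porous.*

(b) *If $(X,C,p)$ is exceptional, then $\mathscr N$ has non-empty interior. Nevertheless $[f,p]$ has a solution for all $f$ outside a $\sigma$-porous set.*

Proof. (a) By Lemma 1.1 it suffices to prove the assertions for $\mathscr Z$.

*Case 1: $C$ is a body and $p\notin\operatorname{int}C$.* Let $z+\rho B_E\subset C$. For $f\in\mathscr Z$ with $\sup\|f-z\|\le k$ and for $0<t\le1$, put $g=(1-t)f+tz$. Then $d(f,g)\le kt$. If $d(h,g)<t\rho/2$, each ball $h(x)+\frac12t\rho B_E$ lies in $C$ and does not contain $p$ in its interior. Hence $\lambda_h\ge m+t\rho/2$. Taking the union over $k$, we see that $\mathscr Z$ is $\sigma$-porous.

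In every other situation allowed by (2.1) we have $\operatorname{diam}P_\delta\to0$, so $P_0$ is a single point. Translate this point to $0$. Let $G$ be the closed linear span of $C$, with closed unit ball $B$. Then

$$\mathscr Z=\{f\in\mathscr M\mid\inf_X\|f(x)\|=0\}. \tag{2.3}$$

*Case 2: $0\notin\operatorname{ri}C$.* If $\operatorname{ri}C\ne\emptyset$, then Case 1, applied in $G$ to the point $0$, shows that the set (2.3) is $\sigma$-porous.

In general, take $u$ from Lemma 2.1 and put $r=\|u\|$. Let $\theta\colon C\to[0,1]$ equal $1$ for $\|y\|\le3r$ and $0$ for $\|y\|\ge4r$. Define

$$R(y)=(1-\theta(y))\,y+\theta(y)\,u\in C.$$

Then $\|R(y)-y\|\le5r$. If $\theta=\theta(y)\le2/3$, then $\|y\|\ge3r$ and $\|R(y)\|\ge r/3$. If $\theta\ge2/3$, then $y'=2(1-\theta)y/\theta$ lies in $C$, and

$$\|R(y)\|=\tfrac\theta2\|2u+y'\|\ge r/48.$$

So for every $f$ we have $d(R\circ f,f)\le5r$, and $S(R\circ f,r/48)$ misses $\mathscr Z$. As $r$ can be arbitrarily small, $\mathscr Z$ is upper porous.

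*Case 3: $0\in\operatorname{ri}C$ and $\dim C=\infty$.* For all small $r$ we have $rB\subset C$. Let $R$ retract $rB$ onto its sphere, by (F1), and be the identity elsewhere. Then $d(R\circ f,f)\le2r$ and $S(R\circ f,r)$ misses $\mathscr Z$. So $\mathscr Z$ is porous.

*Case 4: $\dim X$ is finite and smaller than $\dim C$.* Put $n=\dim X+1$. Choose $z\in C$ and a linear injection $J\colon\mathbf R^n\to E$ with $z+Jw\in C$ for $|w|\le1$. Let $T\colon E\to\mathbf R^n$ be a bounded linear left inverse of $J$.

For $f\in\mathscr Z$ with $\sup\|f-z\|\le k$ and for $0<t\le1$, set $b=t^{-1}T((1-t)f+tz)$. By (F2), the mapping $b/|b|$ extends from $\{|b|\ge1/2\}$ to a mapping $w\colon X\to S^{n-1}$. Then $|b+w|\ge1/2$ everywhere. The mapping

$$g=(1-t)f+t(z+Jw)\in\mathscr M$$

satisfies $d(f,g)\le(k+\|J\|)t$ and $Tg=t(b+w)$. Hence $\inf\|g\|\ge t/(2\|T\|)$, and $\mathscr Z$ is $\sigma$-porous.

These cases cover all non-exceptional triples. Upper porosity is needed only when $\operatorname{ri}C=\emptyset$. Then $\dim C=\infty$, so Case 4 applies as well if $\dim X<\infty$. This proves (a).

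(b) Case 1 does not occur, so we keep the normalization leading to (2.3). Choose $\rho>0$ with $K=\rho B\subset C$. Lemma 1.2 gives disjoint closed sets $A_1,A_2\subset X$ and universal mappings $A_i\to K$. Extend these to one mapping $f\colon X\to K$. If $d(g,f)\le\rho$, then $f-g$ maps $A_i$ into $K$ and so agrees with $f$ somewhere on $A_i$. Thus $g$ has a zero in each $A_i$, and $g\in\mathscr N$.

Finally, let $f\in\mathscr Z$ be such that $[f,p]$ has no solution. Then $f$ omits $0$. For $r\le\rho$, the mapping $g=\max\{1,r/\|f\|\}\,f$ lies in $\mathscr M$, $d(f,g)\le r$, and $S(g,r)$ misses $\mathscr Z$. Such $f$ therefore form a porous set. Lemma 1.1 accounts for those outside $\mathscr Z$. ∎

We obtain the following extension of Theorem 2.3 of [3].

COROLLARY 2.1. *Let $C$ be a body and let $D\subset E$ be separable. Suppose that $\dim E=\infty$, or $\dim X<\dim E$, or $D\cap\operatorname{int}C=\emptyset$. Then, for all $f$ outside a $\sigma$-porous subset of $\mathscr M$, the points $p\in D$ for which $[f,p]$ is well posed form a dense $G_\delta$ subset of $D$.*

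Proof. Density follows by applying Theorem 2.1 to each point of a countable dense subset of $D$. Showing the dependence on $p$, we have $\Omega_{f,q}(\sigma)\subset\Omega_{f,p}(3\sigma)$ when $\|p-q\|\le\sigma$. Hence each set $\{p\mid\inf_\sigma\operatorname{diam}\Omega_{f,p}(\sigma)<1/k\}$ is open. ∎

**3. Well posed best approximation problems for sets with relative interior.** We now drop (2.1) and assume that $\operatorname{ri}C\ne\emptyset$. After a translation, $0\in\operatorname{ri}C$. Let $G$ be the closed linear span of $C$, with closed unit ball $B$. For $s>0$ consider the closed convex set

$$C_s=\{y\in G\mid y+sB\subset C\}.$$

DEFINITION 3.1. Let $M\subset G$ be bounded, closed and convex, and let $n\ge0$. We denote by $\tau_n(M)\in[0,\infty]$ the supremum of the radii of the balls of $G$ which are contained in $M+F$ for some linear subspace $F\subset G$ with $\dim F\le n$. We put $\tau_n(\emptyset)=0$ and $\tau_\infty=\sup_n\tau_n$.

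Let $M\ne\emptyset$, $\dim F\le n<\infty$, $y\in G$ and $r>\tau_n(M)$. Some point of $y+rB$ lies outside the closed convex set $M+F$. By separation there is $a\in G^*$ with

$$\|a\|=1,\qquad a|_F=0,\qquad\sup_Ma\le a(y)+r. \tag{3.1}$$

In the next three lemmas $M$ is as in Definition 3.1 and $A$ is a metric space. The first two show that mappings can be moved off a thin set. The third is a converse.

LEMMA 3.1. *For each integer $n\ge0$ there is $c_n>0$, depending only on $n$, with the following property. If $\dim A\le n$ and $\tau_n(M)<c_n\varepsilon$, then every mapping $f\colon A\to G$ is uniformly within $2\varepsilon$ of a mapping $g\colon A\to G\setminus M$.*

Proof. We may assume that $M\neq\emptyset$ and, after a translation, that $0\in M$. We begin with a general position statement.

*Claim.* Let $\gamma,\rho\in(0,\varepsilon]$, and suppose that $\gamma'=\gamma\rho/(48\varepsilon)$ exceeds $\tau_n(M)$. Let $\Delta\neq\emptyset$ be the convex hull of at most $n$ points, with $\operatorname{dist}(\Delta,M)\ge\gamma$. Suppose that every point of $y+\rho B$ is within $3\varepsilon$ of every point of $\Delta$. Then $y+\rho B$ contains a closed ball of radius $\rho/4$ all of whose points $w$ satisfy

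$$\operatorname{dist}\big(\operatorname{conv}(\Delta\cup\{w\}),M\big)\ge\gamma'.$$

To prove this, put $t_0=\gamma/(6\varepsilon)$, so that $\gamma'=t_0\rho/8$. By (3.1) there is a unit functional $a$, vanishing on $\Delta$, with

$$0\le\sup_Ma\le a(t_0y)+\gamma'.$$

Choose a unit vector $u$ with $a(u)\ge2/3$, and take the ball of radius $\rho/4$ about $y+\frac34\rho u$. Its points satisfy $a(w)\ge a(y)+\rho/4$, and therefore

$$t_0\,a(w)\ge\sup_Ma+\gamma'>0.$$

Consider $\xi=(1-t)z+tw$ with $z\in\Delta$ and $0\le t\le1$. If $t\ge t_0$, then $a(\xi)=t\,a(w)\ge\sup_Ma+\gamma'$. If $t\le t_0$, then $\|\xi-z\|\le\gamma/2$. In both cases $\operatorname{dist}(\xi,M)\ge\gamma'$, and the Claim is proved.

Now put

$$N=2^{2^{n+1}},\qquad\gamma_j=\tfrac14\varepsilon\,(48\cdot4^N)^{-j},\qquad c_n=\gamma_n/\varepsilon.$$

By (F2), $A$ has a locally finite open cover $(U_i)$, with $\operatorname{diam}f(U_i)\le\varepsilon$, whose nerve has dimension at most $n$. For each simplex $\sigma$ of the nerve choose $x_\sigma\in\bigcap_{i\in\sigma}U_i$. By induction on $j=\dim\sigma$ we choose points $w_\sigma\in f(x_\sigma)+\varepsilon B$ such that

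$$\operatorname{dist}\big(\operatorname{conv}\{w_{\sigma_0},\dots,w_{\sigma_l}\},M\big)\ge\gamma_j\quad\text{whenever }\sigma_0\subsetneq\dots\subsetneq\sigma_l=\sigma. \tag{3.2}$$

For $j=0$, apply (3.1) with $F=\{0\}$, $y=f(x_\sigma)$ and $r=\varepsilon/4$. Take $w_\sigma=y+\varepsilon u$, where $\|u\|=1$ and $a(u)\ge1/2$.

For $j\ge1$, there are at most $N$ chains of proper faces of $\sigma$, each with at most $n$ members. Every proper face $\sigma'$ satisfies $\|w_{\sigma'}-f(x_\sigma)\|\le2\varepsilon$. Starting from $f(x_\sigma)+\varepsilon B$, apply the Claim with $\gamma=\gamma_{j-1}$ successively to the convex hulls belonging to these chains. The radii stay at least $4^{-N}\varepsilon$, so at each step $\gamma'\ge\gamma_j>\tau_n(M)$. Any point of the last ball serves as $w_\sigma$.

Map $A$ into the nerve by a partition of unity subordinate to $(U_i)$. Compose with the map which sends the barycentre of $\sigma$ to $w_\sigma$ and is affine on the simplices of the barycentric subdivision. The result $g$ is continuous by local finiteness, and it omits $M$ by (3.2). Each $g(x)$ is a convex combination of points $w_\sigma$ with $x\in\bigcap_{i\in\sigma}U_i$. Hence $\|g(x)-f(x)\|\le2\varepsilon$. ∎

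LEMMA 3.2. *Let $\tau_\infty(M)<\varepsilon/8$ and $f\colon A\to G$. If $f(A)$ is separable or $G$ is reflexive, then $f$ is uniformly within $2\varepsilon$ of a mapping $g\colon A\to G\setminus M$.*

Proof. Let $M\neq\emptyset$. Using (3.1) with $y=0$, choose inductively finite-dimensional subspaces $F_1\subset F_2\subset\cdots$, unit functionals $a_k$ and unit vectors $u_k\in F_{k+1}$ with

$$a_k|_{F_k}=0,\qquad\sup_Ma_k\le\varepsilon/8,\qquad a_k(u_k)\ge3/4.$$

We can arrange that $a_k\to0$ pointwise on $f(A)$. In the separable case, let $\bigcup F_k$ contain a dense subset of $f(A)$. In the reflexive case, follow Mazur's construction of basic sequences and take $F_{k+1}$ so large that $\|a|_{F_{k+1}}\|\ge\|a\|/2$ for all $a\in\operatorname{span}\{a_1,\dots,a_k\}$. A weak cluster point of $(a_k)$ lies in their closed span and vanishes on $\bigcup F_k$, so it is $0$. By weak compactness, $a_k\to0$ weakly.

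Since the $a_k$ are equicontinuous, (F3) gives a mapping $\nu\colon A\to[1,\infty)$ such that

$$|a_j(f(x))|<\varepsilon/8\quad\text{for all }j\ge\nu(x)-1.$$

Let $u\colon[1,\infty)\to\frac32B$ traverse, on $[k,k+1]$, the broken line with successive vertices $u_k$, $u_k+\frac12u_{k+1}$, $u_{k+1}$. On the first segment $a_k\ge1/4$, and on the second $a_{k+1}\ge3/8$. Put $g=f+\varepsilon\,u\circ\nu$. For each $x$, some $j$ satisfies $a_j(g(x))>\varepsilon/8$, and so $g(x)\notin M$. ∎

LEMMA 3.3. *Let $M\subset C_s$, $\operatorname{diam}M\le R$, $\tau_n(M)>r>0$ and $\dim A\ge n$, where $n<\infty$. Put $t=\min\{1,s/(R+r)\}$. There is a mapping $f\colon A\to M+sB\subset C$ such that*

$$\inf_A\operatorname{dist}(g(x),M)=0$$

*for every mapping $g\colon A\to G$ with $\sup\|g-f\|\le tr$.*

Proof. There are $y$ and $F$, with $\dim F\le n$, such that $y+rB\subset M+F$. Subtracting an element of $F$, we may take $y\in M$. Put $K=F\cap sB$.

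For $v\in rB$ there is $w\in F$ with $y+v+w\in M$. Then $\|w\|\le R+r$, and $y+tv+tw\in M$ by convexity. Thus for each $v\in trB$ there is $w\in K$ with $y+v+w\in M$.

Let $e\colon A\to K$ be given by Lemma 1.2(i), and put $f=y+e$. Given $g$ and $\eta>0$, (F3) yields a mapping $w\colon A\to K$ with

$$\operatorname{dist}\big(y+g(x)-f(x)+w(x),M\big)<\eta\quad\text{for all }x\in A.$$

At a point where $w(x)=e(x)$ this reads $\operatorname{dist}(g(x),M)<\eta$. ∎

A sequence of subsets of $X$ is *discrete* if each point has a neighbourhood meeting at most one of its terms. We consider two conditions.

(O1) There are $s>0$ and an integer $n$, $0\le n\le\dim X$, such that $\tau_n(P_0\cap C_s)>0$.

(O2) There are $s>0$, integers $n_k\ge0$ and a discrete sequence of closed sets $A_k\subset X$ with $\dim A_k\ge n_k$, such that $\inf_k\tau_{n_k}(P_{1/k}\cap C_s)>0$.

THEOREM 3.1. *Let $\operatorname{ri}C\ne\emptyset$, and let $p\in E$ be arbitrary.*

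(a) *If* (O1) *or* (O2) *holds, then $\mathscr N$ has non-empty interior.*

(b) *Suppose that $X$ is separable or finite-dimensional, or that $G$ is separable or reflexive. If neither* (O1) *nor* (O2) *holds, then $\mathscr N$ is $\sigma$-porous.*

Proof. (a) Assume (O1). Apply Lemma 3.3, with $M=P_0\cap C_s$, to each of two disjoint closed sets of dimension at least $n$. Extend the resulting mappings to $f\in\mathscr M$ by (F1). For every $g$ near $f$, each of the two sets contains a minimizing sequence of $[g,p]$. So $g\in\mathscr N$.

Assume (O2). Apply Lemma 3.3 to $A_k$ and $M=P_{1/k}\cap C_s$, with $r$ and $R$ independent of $k$. The resulting mappings form one bounded mapping on the closed set $\bigcup A_k$, which extends to $f\in\mathscr M$. If $d(g,f)\le tr$, there are $x_k\in A_k$ with $\|g(x_k)-p\|\le m+2/k$. This minimizing sequence has no cluster point, so $g\in\mathscr N$.

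(b) Fix $\rho>0$ with $\rho B\subset C$, and let $0<s\le\rho/4$. Write $M_\delta=P_\delta\cap C_s$. We first prove:

$(*)$ For every $f\in\mathscr M$ and $\varepsilon>0$ there are $\delta>0$ and a mapping $g\colon X\to G\setminus M_\delta$ with $\sup\|g-f\|\le\varepsilon$.

Put $\theta_n=\inf_{\delta>0}\tau_n(M_\delta)$ for $0\le n\le\infty$. If $\theta_\infty=0$, then $(*)$ follows from Lemma 3.1 when $\dim X<\infty$, and from Lemma 3.2 otherwise. This is the only use of the additional hypothesis in (b).

Suppose that $\theta_\infty>0$. Let $n^*\le\infty$ be the least index with $\theta_{n^*}>0$, and fix $0<r<\theta_{n^*}$. Choose integers $n_k$ with $\tau_{n_k}(M_{1/k})>r$. We take $n_k=n^*$ if $n^*$ is finite, and an increasing sequence otherwise. Set

$$K=\bigcap_kX^{(n_k)}.$$

Every sequence $x_k\in X^{(n_k)}$ has a cluster point. Otherwise small closed balls $A_j$ about a subsequence of distinct points $x_{k_j}$ would form a discrete sequence with $\dim A_j\ge n_{k_j}\ge n_j$, and (O2) would hold. The cluster point lies in $K$. Hence $K$ is compact, and every closed set $A$ disjoint from $K$ misses some $X^{(n_k)}$. By (1.1),

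$$\dim A\text{ is finite and less than }n^*\text{ for every closed }A\subset X\setminus K. \tag{3.3}$$

If $K\ne\emptyset$, the failure of (O1) gives $\tau_{\dim K}(M_0)=0$, also when $\dim K=\infty$. As $f(K)$ is separable, Lemma 3.1 or 3.2 moves $f|_K$ off $M_0$ by a perturbation of norm at most $\varepsilon/2$. Extend the perturbation over $X$ with the same bound, and call the perturbed mapping $g_1$. If $K=\emptyset$, put $g_1=f$.

The function

$$\varphi(y)=\max\{\|y-p\|-m,\ \operatorname{dist}(y,C_s)\}$$

is non-negative and $1$-Lipschitz on $G$. It vanishes exactly on $M_0$ and is at most $\delta$ on $M_\delta$. By compactness there is $0<\eta<\varepsilon/2$ such that the closed set $A=\{\varphi\circ g_1\le2\eta\}$ misses $K$.

By (3.3), either $A=\emptyset$ or $\theta_{\dim A}=0$. So for some $0<\delta<\eta$, Lemma 3.1 moves $g_1|_A$ off $M_\delta$ by a perturbation of norm at most $\eta$. Extend this perturbation with the same bound, obtaining $g$. Off $A$ we have $\varphi\circ g>\eta>\delta$. Thus $g$ omits $M_\delta$ everywhere, and $(*)$ is proved.

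We now pass from $(*)$ to porosity. Let $f\in\mathscr Z$ and $\sup\|f\|\le k$. The mapping $f_0=(1-4s/\rho)f$ has values in $C_{4s}$. By $(*)$ there is $g_0$, uniformly within $s$ of $f_0$, which omits some $M=M_\delta$ with $\delta>0$. If $M=\emptyset$, put $g=g_0$. Otherwise (F3) gives a mapping $\pi\colon X\to M$ with

$$0<\ell(x):=\|g_0(x)-\pi(x)\|<2\operatorname{dist}(g_0(x),M),$$

and we put $g=g_0+s(g_0-\pi)/\ell$. Then $g_0=(s\pi+\ell g)/(\ell+s)$. By convexity of the distance to $M$,

$$\frac\ell2<\operatorname{dist}(g_0,M)\le\frac{\ell}{\ell+s}\operatorname{dist}(g,M)$$

at every point. Hence $\operatorname{dist}(g(x),M)\ge s/2$.

In either case $g$ has values in $C_{2s}$, and $d(f,g)\le(2+4k/\rho)s$. Every $h\in S(g,s/2)$ has values in $C_s\setminus M$, so $\lambda_h\ge m+\delta$ and $h\notin\mathscr Z$. Since this holds for all $0<s\le\rho/4$, the set $\mathscr Z$ is $\sigma$-porous. Lemma 1.1 finishes the proof. ∎

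COROLLARY 3.1. *Let $\dim C<\infty$, with no condition on the norm or on $p$. If $P_0$ meets $\operatorname{ri}C$ and $\dim X\ge\dim C-\dim P_0$, then $\mathscr N$ has non-empty interior. Otherwise $\mathscr N$ is $\sigma$-porous.*

Proof. If $P_0$ meets $\operatorname{ri}C$, then $P_0\cap C_s$ has the dimension of $P_0$ for small $s$. So the stated condition is (O1).

It remains to see that (O2) implies (O1). Under (O2) there are $r>0$, points $y_k\in P_{1/k}\cap C_s$ and subspaces $F_k$ with $\dim F_k\le\dim X$ such that $y_k+rB\subset(P_{1/k}\cap C_s)+F_k$. Along a subsequence, $y_k\to y$, and the $F_k$ have constant dimension and converge to a subspace $F$. By compactness, $y+rB\subset(P_0\cap C_s)+F$. ∎

Remark 3.1. In infinite dimension (O2) is a separate obstruction. Let $Ty=(y_i/i)$ on $\ell_2$, and give $E=\ell_2\times\mathbf R$ the norm $\max\{\|y\|_2,\ |t|+\|Ty\|_2\}$. Take $C=\ell_2\times\{0\}$ and $p=(0,1)$. Then

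$$P_\delta=\{y\in\ell_2\mid\|y\|_2\le1+\delta,\ \|Ty\|_2\le\delta\}.$$

In particular $P_0=\{0\}$, so (O1) fails. Every subspace of dimension at most $n$ is orthogonal to a unit vector supported on the first $n+1$ coordinates. Hence $\tau_n(P_\delta)\le(n+1)\delta$. The span of the first $k$ coordinate vectors shows that $\tau_k(P_{1/k})\ge1$.

By Theorem 3.1, $\mathscr N$ is $\sigma$-porous if and only if $X$ contains no discrete sequence of closed sets whose dimensions tend to infinity. So well posedness is generic when $X$ is the Hilbert cube or any $\mathbf R^n$, and it is not even dense when $X=\ell_2$.

Remark 3.2. We do not know whether the additional hypothesis in Theorem 3.1(b) can be omitted. Under (2.1) it can, by Theorem 2.1.

**4. Best approximation problems for compact convex ranges.** We first show that upper porosity cannot be replaced by porosity in the first assertion of Theorem 2.1(a). The use of Baire's theorem to disprove $\sigma$-porosity is standard; see [17].

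PROPOSITION 4.1. *Let $E=\ell_2$, $C=\{y\mid |y_i|\le1/i!\text{ for all }i\}$, $p=0$ and $X=C\times\{1,2\}$. Then $\mathscr N$ is $\sigma$-upper porous but not $\sigma$-porous.*

Proof. The first assertion follows from Theorem 2.1. Let $\mathscr Z_2\subset\mathscr N$ be the closed set of mappings which have a zero in each copy of $C$. If $\mathscr N$ were $\sigma$-porous, Baire's theorem would give a porous set $\mathscr A$ whose closure contains a non-empty relatively open subset $\mathscr U$ of $\mathscr Z_2$.

Take $f_0\in\mathscr U$, with zeros $(x_1,1)$ and $(x_2,2)$. Let $\eta>0$ and $W=C\cap\eta B_E$. For small $t>0$, the mappings $j_i(y)=((1-t)x_i+ty,\,i)$ embed $W$ in $\{\|f_0\|<\eta\}$. Define $f=j_i^{-1}$ on $j_i(W)$ and $f=f_0$ on $\{\|f_0\|\ge\eta\}$. By (F1), extend $f$ over $\{\|f_0\|\le\eta\}$ with values in $W$. Then $f\in\mathscr Z_2$ and $d(f,f_0)\le2\eta$, so $f\in\mathscr U$ if $\eta$ is small.

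Let $n$ be large and $r=1/n!$. Let $\Pi$ be the projection onto the first $n$ coordinates, and $K=\Pi(rB_E)\subset W$. Suppose that $d(g,f)\le r$. Then $y\mapsto y-\Pi g(j_i(y))$ maps $K$ into itself. By Brouwer's theorem, $\Pi g$ has a zero in each copy of $C$. At these points $\|g\|\le b:=2r/(n+1)$.

Let $\tilde g=0$ where $\|g\|\le b$, and $\tilde g=(1-b/\|g\|)g$ elsewhere. Then $\tilde g\in\mathscr Z_2$ and $d(\tilde g,g)\le b$, and $\tilde g\in\mathscr U$ for large $n$. Thus every $g$ within $r$ of $f$ has distance at most $2r/(n+1)$ from $\mathscr A$. For large $n$ this contradicts the porosity of $\mathscr A$, applied at scale $r/2$ to a point of $\mathscr A$ within $r/2$ of $f$. ∎

Our last theorem shows what can happen when both (2.1) and the condition $\operatorname{ri}C\ne\emptyset$ are dropped. Recall that $L$ is an *absolute extensor* for $X$ if every mapping from a closed subset of $X$ to $L$ extends over $X$.

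THEOREM 4.1. *Let $L$ be a non-empty finite polyhedron. There are a space $E$ isomorphic to $\ell_2$, a compact convex set $C\subset E$ and a point $p\notin C$ with the following property, for every compact metric space $X$ with more than one point. If $L$ is an absolute extensor for $X$, then $\mathscr N$ is of first category. Otherwise $\mathscr N$ has non-empty interior.*

Proof. Let $C\subset\ell_2$ be the Poulsen simplex and $Q=[-1,1]^{\mathbf N}$. By [12], Section 3, there is a homeomorphism of $Q$ onto $C$ which carries $(-1,1)^{\mathbf N}$ onto the set $\operatorname{ext}C$ of extreme points. So the identity of $C$ is a uniform limit of mappings into $\operatorname{ext}C$.

Realize $L$ in a hyperplane of some $\mathbf R^N$ not containing $0$, and let $cL=\{tl\mid 0\le t\le1,\ l\in L\}$. By West's theorem [16], the product of a contractible finite polyhedron with $Q$ is homeomorphic to $Q$. Fix a homeomorphism $cL\times Q\to C$. Let $H$ be the image of $\{0\}\times Q$, and put $P=\overline{\operatorname{conv}}\,H$. By Milman's converse to the Krein–Milman theorem,

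$$P\cap\operatorname{ext}C\subset H. \tag{4.1}$$

Identify $C$ with $C\times\{1\}$ in $E=\ell_2\times\mathbf R$. Give $E$ the norm with unit ball $\operatorname{conv}(P\cup(-P)\cup\frac12B_2)$, where $B_2$ is the Hilbert unit ball. This set is closed, since $P$ is compact. It lies in $\{|t|\le1\}$ and meets $\{t=1\}$ exactly in $P$. So for $p=0$ we have $m=1$ and $P_0=P$.

Call a compact metric space $A$ *free* if the mappings omitting $P$ are dense among all mappings $A\to C$. Suppose that a mapping omits $H$. Composing it with a mapping $C\to\operatorname{ext}C$ close to the identity, we get a mapping which still omits $H$, and hence omits $P$ by (4.1). Therefore $A$ is free if and only if the mappings omitting $0$ are dense among all mappings $A\to cL$.

This holds exactly when $L$ is an absolute extensor for $A$. Indeed, assume the extension property, and write a given mapping as $t(x)l(x)$. Extend $l$ from $\{t\ge\varepsilon\}$ to $\tilde l\colon A\to L$. Then $\max\{t,\varepsilon\}\,\tilde l$ is an approximation omitting $0$. Conversely, let $l$ map a closed set $A'\subset A$ to $L$. Extend it to a mapping into the absolute retract $cL$, approximate by a mapping omitting $0$, and project radially to $L$. On $A'$ the result is close to $l$, hence homotopic to it. By Borsuk's homotopy extension theorem, $l$ extends over $A$.

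If $X$ is free, the closed set $\mathscr Z$ is nowhere dense, and $\mathscr N$ is of first category by Lemma 1.1.

Suppose that $X$ is not free. For a free closed set $A\subset X$, the $f\in\mathscr M$ with $f(A)\cap P=\emptyset$ form an open dense set. For density, approximate on $A$, extend the approximation by (F1), and join it to the original mapping by a convex combination in a small neighbourhood of $A$. By Baire's theorem, $X$ is therefore not a countable union of free closed sets. Since singletons are free and $X$ has a countable base, at least two points have no free closed neighbourhood.

Let $A_1,A_2$ be disjoint closed neighbourhoods of two such points. There are mappings $f_i\colon A_i\to C$ such that every nearby mapping meets $P$. Extend them to $f\in\mathscr M$. For every $g$ near $f$, the problem $[g,p]$ has a solution in each $A_i$. So $f$ is an interior point of $\mathscr N$. ∎

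Remark 4.1. Take for $L$ the real projective plane. It is not simply connected, so it is not an absolute extensor for the square. The Pontryagin surface $\Pi_3$ is a two-dimensional compactum for which $\mathbf{RP}^\infty$ is an absolute extensor ([6], Theorem 1.1 and Example 1.9). Deforming extensions into the $2$-skeleton shows that $L$ is one too. Thus, for the same $E$, $C$ and $p$, well posedness is generic on one two-dimensional compact domain and is not dense on another.
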